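# On the Energy That Safety Can Force into Torque-Limited Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for mechanical systems are often designed never to inject energy. We ask whether this is possible on the whole viability kernel when torques are bounded. We consider fully actuated, frictionless systems with $n\ge2$ degrees of freedom, position constraints, and compact convex torque sets that hold gravity with a margin. The energy can be kept non-increasing from every viable state of every constraint set if and only if each torque set is an inverse-inertia ball centered at the nominal static torque. For revolute-joint robots with $n\ge3$ and a fixed, symmetric, non-ellipsoidal torque set, such as a box, the failure is unbounded. For every $E$ there are a smooth static corridor and an open set of states, arbitrarily near the origin, that can be steered safely to the origin, but only by exceeding kinetic energy $E$. If the inertia and the net torque set are constant, the forced gain is bounded exactly for centered ellipsoids and symmetric planar sets, and we find the best constant. For $n\ge3$ unit masses with box limits and a torque reserve $\varepsilon$, the worst-case gain has order $\varepsilon^{-(1-2/n)}$.

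## I. Introduction

Control barrier functions enforce constraints by modifying a nominal control law [2]. Shaw Cortez and Dimarogonas [1] call safety and stability *compatible* when the constraint holds and the nominal Lyapunov function keeps decreasing. For mechanical systems they weight the filter by the inverse inertia and add a damping term that cancels the power it injects. Their inputs are unbounded, and they leave input constraints and the relation to viability kernels for future work.

Related work includes energy-based barriers [3], [4], conditions for a barrier to preserve passivity [5], the power balance of a filter [6], programs with both passivity and safety constraints [7], [8], kinetic energy caps [9], and barriers that respect torque limits [10]. It is known that the passivity and barrier inequalities of a given program can conflict [7]. These results concern particular controllers, so they do not say whether some other controller avoids the conflict. In motion planning, the feasible speeds along a *given* path can be computed [12], [13]. We know of no result on how large the lowest feasible speed can become over all paths.

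We therefore ask: *how much energy can a static constraint force every safe controller to inject?* One might expect none, since slowing down seems always to help. Consider, however, three unit masses with $|u_i|\le1$ and positive velocities, and apply the inputs
$$(-1,1,1),\qquad(1,-1,1),\qquad(1,1,-1)$$
in rapid succession. One actuator is always braking at its limit, so the resulting path cannot be followed more slowly from the same initial state. Yet each velocity grows at mean rate $1/3$. A narrow corridor around this path forces the system to accelerate.

We determine when this happens. Theorem 1 identifies the torque sets for which compatibility costs no viable state. Theorem 2 classifies the constant-coefficient systems in which the forced gain is bounded. Theorem 3 shows that it is unbounded for every revolute-joint robot with $n\ge3$ and a fixed, symmetric, non-ellipsoidal torque set that holds gravity. Theorem 4 gives the exact effect of a torque reserve for decoupled masses. The lower bounds apply to all controllers. The upper bounds construct safe trajectories, and do not assert a continuous feedback or convergence to the origin.

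*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|y\|_G^2=y^TGy$, and $\mathcal B_r$ is the closed ball of radius $r$ about $0$. A convex body is a compact convex set with nonempty interior. It is symmetric if $A=-A$. We write $t_+=\max(t,0)$, $\mathbf 1=(1,\dots,1)$, and $e_i$ for the coordinate vectors. Invariance means forward invariance along maximal solutions.

## II. Background

### A. Mechanical Systems and Time Scaling

For $q\in\mathbb R^n$, $n\ge2$, consider
$$\dot q=v,\qquad M(q)\dot v+C(q,v)v+\tau_g(q)=u,\qquad u\in\mathcal U(q),\tag{1}$$
where $C$ is the Coriolis matrix of $M$ and $\tau_g=\nabla P_g$. Let $p=Mv$ be the momentum, $T=\frac12v^TMv$ the kinetic energy, and $a=u-\tau_g$ the net torque, so that $\dot T=v^Ta$. We write the state $x$ as $(q,v)$ or $(q,p)$. The following is assumed throughout.

**Assumption 1.** $M$ and $P_g$ are smooth, and the eigenvalues of $M$ lie between two positive constants. The sets $\mathcal U(q)$ are convex bodies, continuous in $q$ for the Hausdorff distance. For some $r>0$, $A(q):=\mathcal U(q)-\tau_g(q)\supset\mathcal B_r$ for all $q$.

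We use the classical time-scaling formula [11], [12]. Let a motion $q(s)$ have momentum $p(s)$ and net torque $a(s)$. If it is retimed by $\dot s=\sqrt{y(s)}$, these become
$$\sqrt y\,p\qquad\text{and}\qquad ya+\tfrac12y'p.\tag{2}$$

### B. Two Results from Convex Geometry

Let $A\subset\mathbb R^n$ be a convex body. Call $p\ne0$ *generic* if $\partial A$ contains no segment parallel to $p$.

**Ewald–Larman–Rogers theorem** [15]. Almost every direction is generic.

**Blaschke–Kakutani theorem** [16], [17]. Let $n\ge3$ and $A=-A$. If for each $p\neq0$ some linear projection with kernel $\mathbb Rp$ maps $A$ into $A$, then $A$ is an ellipsoid.

We also use the following observation.

**(C)** Let $p$ be generic and $0\neq\xi\perp p$. As $w\in A$ tends to a maximizer of $\xi^Ta$ over $A$, the length of the chord through $w$ parallel to $p$ tends to zero.

Indeed, otherwise a limit of these chords would be a segment parallel to $p$ in a supporting hyperplane.

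### C. Problem Formulation

A *trajectory* is a solution of (1) with a measurable admissible input. Given a closed set $\mathcal Q\subset\mathbb R^n$, a trajectory is *safe* if it is defined on $[0,\infty)$ and $q(t)\in\mathcal Q$ throughout. A state is *viable* if a safe trajectory starts there [14]. It is *recoverable* if such a trajectory reaches $x=0$ in finite time.

We call $\mathcal Q$ *regular* if it is compact and equals $\{c\ge0\}$, with $c$ smooth, $c(0)>0$, and $\nabla c\ne0$ where $c=0$.

Let $V=T+P(q)$ with $P\in C^1$, and put $k_0=\tau_g-\nabla P$. In [1], $P=\frac12q^TK_pq$ and the nominal control is $k_0-K_dv$. Along (1),
$$\dot V=p^TM^{-1}(u-k_0).\tag{3}$$

**Problem 1.** Determine when every viable state of every constraint set has a safe trajectory along which $V$ does not increase. Otherwise, determine how much energy safety can force.

## III. Proposed Solution

We first show that energy gained under maximal braking can be forced by a constraint set. We then study how much can be gained in this way.

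### A. Braking Arcs and Compatibility

**Definition 1.** A set $\mathcal Q$ *forces $W>E$ within* an open set of states $\mathcal N$ if $\mathcal N$ contains a nonempty open set of recoverable states from which every safe trajectory has $\sup_tW(x(t))>E$. System (1) is **pumpable** if, for every nonempty open $\mathcal N$ and every $E$, some regular $\mathcal Q$ forces $T>E$ within $\mathcal N$.

**Definition 2.** A *braking arc* is a trajectory on an interval $[0,t_1]$, with $q\in C^2$, such that at each time $p\ne0$, $a\in\partial A(q)$, and $a+\sigma p\in\operatorname{Int}A(q)$ for some $\sigma>0$.

**Lemma 1.** Let $W$ be continuous, with $\lambda\mapsto W(q,\lambda v)$ non-decreasing for $\lambda\ge0$. If a braking arc starts in an open set $\mathcal N$ and ends with $W>E$, then some regular $\mathcal Q$ forces $W>E$ within $\mathcal N$. For $n\ge3$, $\mathcal Q$ can be taken diffeomorphic to a closed ball.

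*Proof.* 1) *Continuation to the origin.* After time $t_1$, move the net torque continuously within $A(q)$ to $-rp/\|p\|$, quickly enough that $p\ne0$. For instance, interpolate between this feedback and the point of $A(q)$ nearest to $a(t_1)$. Then keep $a=-rp/\|p\|$. The motion follows a geodesic of $M$ and stops in finite time, since $\dot T=-2rT/\|p\|$. Prolong the geodesic to the origin as an immersed $C^2$ curve, and traverse this last piece slowly from rest to rest.

We obtain a $C^2$ curve $\gamma:[0,L]\to\mathbb R^n$ with $\gamma'\ne0$ and $\gamma(L)=0$, equal to the braking arc on $[0,t_1]$. We also obtain a time law $s(t)$ with Lipschitz derivative, equal to $t$ on $[0,t_1]$, for which $\gamma(s(t))$ is a trajectory reaching $x=0$.

2) *General position.* Let $\lambda\in(0,1)$. By (2), the net torque of $\gamma(s(\lambda t))$ lies in $A(q)$ at distance at least $(1-\lambda^2)r$ from the boundary.

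By transversality [18], there are smooth immersed curves $\tilde\gamma$, arbitrarily $C^2$-close to $\gamma$ and ending at $0$, that are injective if $n\ge3$ and have only transversal double points if $n=2$. For $\tilde\gamma$ close enough, $\tilde q(t)=\tilde\gamma(s(\lambda t))$ is a trajectory with a positive torque margin. Let $\tilde x_0$ be its initial state.

3) *The curve cannot be followed much more slowly.* Consider any trajectory from $\tilde x_0$ that stays in the image of $\tilde\gamma$ for all time. While its velocity is nonzero, it can neither reverse nor change branch. It is therefore a retiming of $\tilde\gamma$ with $y(0)=\lambda^2$.

For $s\le t_1$, let $a,p$ belong to $\gamma$ and $\tilde a,\tilde p$ to $\tilde\gamma$. Let $\xi$ be any unit outer normal of $A(\gamma(s))$ at $a(s)$. Definition 2 gives $\xi^Tp<0$. The pairs $(s,\xi)$ form a compact set, so $\xi^Tp$ is bounded away from zero. By (2) and continuity of $A$,
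$$\xi^T\big(y\tilde a+\tfrac12y'\tilde p\big)\le\xi^Ta+o(1)$$
uniformly as $\tilde\gamma\to\gamma$. Hence $y'\ge-K(1-y)-\eta$ almost everywhere on $\{y\le1\}$, where $K$ is fixed and $\eta\to0$ as $\tilde\gamma\to\gamma$. Gronwall's inequality gives
$$1-y(s)\le(1-\lambda^2+\eta t_1)e^{Kt_1},\qquad s\le t_1.$$
Choose $\lambda$ near $1$ and then $\tilde\gamma$ near $\gamma$. Then $\tilde x_0\in\mathcal N$, and every such trajectory reaches $s=t_1$ with $W>E$.

4) *Thickening.* Let $\mathcal Q_k$ be a regular neighborhood of the image of $\tilde\gamma$, contained in its $1/k$-neighborhood. For $n\ge3$, take a tubular neighborhood diffeomorphic to a ball.

Suppose that each $\mathcal Q_k$ admits a safe trajectory with $W\le E$ starting within $1/k$ of $\tilde x_0$. These have uniformly bounded positions and inputs, so $\sqrt T$ grows at most linearly. A subsequence converges locally uniformly, and the limit is a trajectory because the input sets are convex and continuous [14]. This contradicts step 3. Thus, for some $k$, every safe trajectory starting near $\tilde x_0$ exceeds $E$.

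Finally, all states near $\tilde x_0$ are recoverable. Add to $\tilde q$ the small cubic polynomial that corrects the initial state and vanishes with its derivative at the arrival time. The torque margin keeps this motion admissible, and it stays in $\mathcal Q_k$. ∎

The next lemma supplies upper bounds. In it, $\dot W(x,a)$ denotes the one-sided directional derivative along (1).

**Lemma 2.** Let $W=W_2(q,p)+W_0(q)$, where $W_0\in C^1$ and $W_2$ is locally Lipschitz, directionally differentiable, positive for $p\ne0$, and positively homogeneous of degree two in $p$. Suppose that for $p\ne0$,
$$a\in A(q)+\mathbb Rp\ \text{ and }\ \dot W(x,a)=0\quad\Longrightarrow\quad a\in A(q).\tag{4}$$
Then, for every closed $\mathcal Q$, every viable state has a safe trajectory along which $W$ is non-increasing.

*Proof.* A state at rest is held by $a=0$. Otherwise, take a safe trajectory $x(s)$ and put $m(s)=\min_{[0,s]}W(x(\cdot))$. On the maximal interval $[0,s_*)$ where $m>W_0$, retime it with the locally Lipschitz function
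$$y=(m-W_0)/W_2\in(0,1].$$
The new motion has the same initial state, and its value of $W$ is $m$.

Almost everywhere on $\{y=1\}$ we have $y'=0$, so the torque is unchanged. On $\{y<1\}$, $m$ is locally constant, so the torque (2) is admissible by (4). If the new motion lasts only a finite time, then $s_*<\infty$ and $m-W_0\to0$. It then ends at rest and can be held there. ∎

**Theorem 1.** The following are equivalent.

1. For each $q$, $\mathcal U(q)=\{u:\|u-k_0(q)\|_{M^{-1}(q)}\le\rho(q)\}$ for some $\rho(q)>0$.
2. For every closed $\mathcal Q$, every viable state has a safe trajectory along which $V$ is non-increasing.
3. For every regular $\mathcal Q$, every recoverable state has such a trajectory.

*Proof.* By (3), $\dot V$ vanishes on a line $u+\mathbb Rp$ exactly at the point nearest to $k_0$ in the $M^{-1}$ norm. So 1 implies (4) for $W=V$, and hence 2. Clearly 2 implies 3.

Assume 3 and fix $q_0$. Let $u_0\in\partial\mathcal U(q_0)$ have a unique unit outer normal $\xi$, and let $\xi^Tp_0<0$. Then $w=u_0+\sigma p_0$ is an interior point for small $\sigma>0$. Near $(q_0,p_0)$, use the continuous feedback that selects the point where the ray $w-\mathbb R_{\ge0}p$ leaves $\mathcal U(q)$. It generates a braking arc with $u(0)=u_0$.

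If $\dot V(0)>0$, a short piece of this arc crosses a level $V=E$ upward. Lemma 1 with $\mathcal N=\{V<E\}$ then contradicts 3. Thus $p_0^TM^{-1}(u_0-k_0)\le0$ whenever $\xi^Tp_0<0$, so $M^{-1}(u_0-k_0)$ is a multiple of $\xi$.

Consequently $\|u-k_0\|^2_{M^{-1}}$ has zero tangential derivative almost everywhere on the connected Lipschitz hypersurface $\partial\mathcal U(q_0)$. It is constant there, which gives 1. ∎

The torque sets in Theorem 1 are exactly the sublevel sets, at zero velocity, of the inverse-inertia cost used in [1].

### B. Systems with Constant Inertia

Let $A$ be a convex body with $0\in\operatorname{Int}A$.

**Definition 3.** $A$ is **round** if $A=-A$ and either $n=2$ or $A$ is an ellipsoid. For a round body, let $N_A$ be the norm with unit ball $A$ if $n\ge3$, and let
$$N_A(p)=\max_{a\in A}\det(p,a)\qquad\text{if }n=2.$$
The latter is the antinorm of Minkowski geometry [19].

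For $w\in\operatorname{Int}A$ and $p\ne0$, define
$$\sigma_w(p)=\max\{\sigma:w-\sigma p\in A\},\qquad b_w(p)=w-\sigma_w(p)p.\tag{5}$$
The field $b_w$ is locally Lipschitz in $(w,p)$ and constant along rays. With continuous $w(t)$, it generates braking arcs when $A$ is the torque set or net torque set. A motion with piecewise constant $w(t)$ and $p\ne0$ is a limit of braking arcs with the same initial state, obtained by replacing each jump of $w$ with a short linear interpolation.

**Lemma 3.** Let $S\subset\mathbb R^n\setminus\{0\}$ be nonempty, bounded, and invariant under $\dot p=b_w(p)$ for every $w\in\operatorname{Int}A$. Then $A$ is round, and $\{0<N_A<\rho\}\subset S\subset\{N_A\le\rho\}$ for some $\rho>0$.

*Proof.* 1) *The gauge of $S$.* Let $F(p)=\inf\{\lambda>0:p\in\lambda S\}\in(0,\infty]$. Since $b_0$ points radially inward, $\{F<1\}\subset S\subset\{F\le1\}$. Every dilate of $S$ is invariant, so $F$ is non-increasing along every $b_w$.

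Choose radii with $\mathcal B_{r_0}\subset\operatorname{Int}A\subset\mathcal B_{R_0}$. Let $e,e'$ be unit vectors at angle $\vartheta_0\le\pi/3$. In their plane, take $w\perp e$ of length $r_0$ on the side of $e'$. The solution from $e$ stays in this plane. Its polar angle satisfies $\dot\vartheta=r_0\cos\vartheta/\|p\|$, while $\|\dot p\|\le R_0$. Hence $|d\log\|p\|/d\vartheta|\le2R_0/r_0$ up to angle $\vartheta_0$, and
$$F(e')\le\exp(2R_0\vartheta_0/r_0)\,F(e).$$
So $F$ is finite and $\log F$ is locally Lipschitz.

2) *Projections.* Wherever $\ell=\nabla\log F$ exists, $\ell(p)^Tp=1$ and $\ell(p)^Tb_w(p)\le0$. Therefore
$$\ell(p)^Tw\le\sigma_w(p)\qquad\text{for all }w\in\operatorname{Int}A.\tag{6}$$
For almost every $p$, $p$ is generic and (6) holds at both $p$ and $-p$. Then $\xi=\ell(p)+\ell(-p)$ is orthogonal to $p$, and
$$\xi^Tw\le\sigma_w(p)+\sigma_w(-p).$$
The right side is the length of the chord through $w$ parallel to $p$, divided by $\|p\|$. If $\xi\neq0$, (C) gives $\max_A\xi^Ta\le0$, contradicting $0\in\operatorname{Int}A$.

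Thus $\xi=0$ and $-\sigma_w(-p)\le\ell(p)^Tw\le\sigma_w(p)$. Equivalently, the projection $\Pi_p=I-p\,\ell(p)^T$ maps $A$ into $A$. These projections have norm at most $R_0/r_0$. Taking limits gives such a projection $\Pi_p$, with kernel $\mathbb Rp$, for every $p\ne0$.

3) *Symmetry.* Let $h$ be the support function of $A$. For almost every $\xi$, the points $a_\pm=\nabla h(\pm\xi)$ are the unique maximizers of $\pm\xi^Ta$. They are therefore fixed by $\Pi_p$ for every $p\perp\xi$. The vector
$$p=\frac{a_+}{h(\xi)}+\frac{a_-}{h(-\xi)}=\nabla_\xi\log\frac{h(\xi)}{h(-\xi)}$$
is orthogonal to $\xi$. If it were nonzero, $\Pi_p$ would both fix it and annihilate it. So the odd, locally Lipschitz function $\log(h(\xi)/h(-\xi))$ is constant on $\mathbb R^n\setminus\{0\}$, hence zero. Thus $A=-A$.

4) *Identification of $F$.* For $n\ge3$, the Blaschke–Kakutani theorem shows that $A$ is an ellipsoid. A projection of norm one in a Euclidean space is orthogonal, so $\ell=\nabla\log N_A$ almost everywhere.

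For $n=2$ and almost every $p$, the unique maximizer $a^*$ of $\det(p,\cdot)$ is fixed by $\Pi_p$. Both $\ell(p)$ and $\nabla\log N_A(p)$ then vanish on $a^*$ and equal $1$ on $p$, so they agree. In either case $F/N_A$ is constant. ∎

**Theorem 2.** Suppose that $M$ and $A$ do not depend on $q$.

1. If $A$ is not round, the system is pumpable.
2. If $A$ is round, then for every closed $\mathcal Q$, every viable state has a safe trajectory along which $N_A(p)$ is non-increasing. Along it,
$$T(t)\le\kappa\,T(0),\qquad\kappa=\frac{\max_{a\in\partial A}\|a\|^2_{M^{-1}}}{\min_{a\in\partial A}\|a\|^2_{M^{-1}}}.$$
No smaller constant can be achieved for all recoverable states of all regular sets.

*Proof.* Here $\dot p=a$. Given $p_0\ne0$, let $S$ be the set of nonzero momenta reached from $p_0$ by finitely many arcs of the fields $b_w$. It is invariant. If $A$ is not round, $S$ is unbounded by Lemma 3, and Lemma 1 gives assertion 1.

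Let $A$ be round. We check (4) for $W=N_A^2$. For an ellipsoid, the nearest-point argument of Theorem 1 applies.

For $n=2$, the derivative of $N_A$ at $p$ in direction $a$ is the largest value of $\det(a,a^*)$ over maximizers $a^*$ of $\det(p,\cdot)$. If it vanishes, then $a=\lambda a^*$ for one of them. Since $a\in A+\mathbb Rp$,
$$|\lambda|N_A(p)=|\det(p,a)|\le N_A(p).$$
So $a\in A$, and Lemma 2 applies.

The extreme values of $T$ on $\{N_A=1\}$ have ratio $\kappa$, which gives the energy bound. This is immediate for $n\geq3$. For $n=2$, use coordinates with $M=I$. Then $N_A$ is a multiple of the rotated support function of $A$, whose extremes on the unit circle are those of $\|a\|$ on $\partial A$.

For sharpness, let $p_0$ minimize $T$ on $\{N_A=1\}$. By Lemma 3, $S$ is unbounded or contains $\{0<N_A<1\}$. Thus braking arcs from $(0,p_0)$ exceed any $E<\kappa T(p_0)$. Apply Lemma 1 with a small neighborhood of this state. ∎

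### C. Robots with Revolute Joints

**Assumption 2.** $M$ and $P_g$ are $2\pi$-periodic in each coordinate, and $\mathcal U$ is constant and symmetric.

Work on $\mathcal X=\mathbb T^n\times(\mathbb R^n\setminus\{0\})$ with coordinates $(q,p)$. Let $X$ be the Hamiltonian vector field of $T+P_g$. Define $b_w$ by (5) for the body $\mathcal U$, and put $Y_w=X+(0,b_w)$.

The next lemma removes the drift $X$. The idea that a volume-preserving drift can be reversed comes from controllability theory [20]. Here we must also show that braking arcs can imitate the drift.

**Lemma 4.** Let Assumption 2 hold. Suppose $T$ is bounded over all braking arcs starting in some nonempty open set $\mathcal N$. Then there is a bounded set $\mathcal R\subset\mathcal X$, the closure in $\mathcal X$ of a nonempty open set, that is invariant under $X$, $-X$, and every $(0,b_w)$.

*Proof.* The states reached from $\mathcal N\cap\{p\ne0\}$ by finitely many arcs of the fields $Y_w$ form a bounded open set in $\mathcal X$. Its closure $\mathcal R$ is invariant under every $Y_w$.

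1) *A linear test for invariance.* We claim that $\mathcal R$ is invariant under a locally Lipschitz field $Y$ if and only if
$$I(\varphi Y):=\int_{\mathcal R}\operatorname{div}(\varphi Y)\,dq\,dp\le0\tag{7}$$
for all Lipschitz $\varphi\ge0$ with compact support in $\mathcal X$.

Let $\Phi_t$ be the local flow of $Y$. By Liouville's formula, $I(\varphi Y)$ is the derivative at $0$ of $\int_{\Phi_t(\mathcal R)}\varphi$. This proves necessity.

Conversely, assume (7), and suppose $x\in\mathcal R$ and $\Phi_{t_1}(x)\notin\mathcal R$ for some $t_1>0$. Take $\varphi$ positive at $\Phi_{t_1}(x)$, with small support disjoint from $\mathcal R$, and put $j(t)=\int_{\mathcal R}\varphi\circ\Phi_t$. Applying (7) to $\varphi\circ\Phi_t$ gives
$$j'=\int_{\mathcal R}Y\cdot\nabla(\varphi\circ\Phi_t)\le-\int_{\mathcal R}(\varphi\circ\Phi_t)\operatorname{div}Y\le Kj$$
almost everywhere on $[0,t_1]$, for a constant $K$. Since $j(0)=0$, we get $j(t_1)=0$. This is impossible because $x$ is a limit of interior points of $\mathcal R$.

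2) *The drift.* Write $e=p/\|p\|$, and let $L_w(e)$ be the length of the chord of $\mathcal U$ through $w$ parallel to $e$. Symmetry gives
$$b_w+b_{-w}=-L_w(e)\,e.$$
Let $(w_j)$ be dense in $\operatorname{Int}\mathcal U$. By (C), $\min_{j\le k}L_{w_j}\to0$ almost everywhere on the sphere as $k\to\infty$.

Take a smooth partition of unity $(\lambda_j)_{j\le k}$ on the sphere, subordinate to the open sets $\{L_{w_j}<\min_{i\le k}L_{w_i}+1/k\}$. Then $\beta_k=\frac12\sum_j\lambda_jL_{w_j}$ tends to zero boundedly and almost everywhere.

Add the inequalities (7) for the fields $Y_{\pm w_j}$ with test functions $\frac12\lambda_j\varphi$. Since $\beta_k$ is constant along rays,
$$I(\varphi X)\le\int_{\mathcal R}\beta_k\operatorname{div}_p(\varphi e)\longrightarrow0.$$

3) *Reversal.* Let $\varphi_\epsilon\ge0$ be a compactly supported cutoff in $\|p\|$, with gradient at most $1/\epsilon$, equal to $0$ for $\|p\|\le\epsilon$ and to $1$ for $2\epsilon\le\|p\|\le1/\epsilon$. Since $\mathcal R$ is bounded and $\operatorname{div}X=0$, we have $I(\varphi_\epsilon X)=O(\epsilon^{n-1})$.

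For a test function $\varphi\le1$ and small $\epsilon$, step 2 applies to $\varphi_\epsilon-\varphi$. It gives $I(\varphi X)\ge I(\varphi_\epsilon X)\to0$. Hence $I(\varphi X)=0$, and (7) holds for $\pm X$ and for $Y_w-X$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold with $n\ge3$. If $\mathcal U$ is not an ellipsoid, then (1) is pumpable, and the constraint sets can be taken diffeomorphic to a closed ball.

*Proof.* Suppose $T$ were bounded over the braking arcs from some nonempty open set. The projection of $\mathcal R$ onto the momenta would satisfy the hypothesis of Lemma 3 for the body $\mathcal U$. Then $\mathcal U$ would be an ellipsoid. So $T$ is unbounded over these arcs, and Lemma 1 applies. ∎

**Remark 1.** Suppose (1) is pumpable. Let $V$ be any continuous function with $V(0)=0$, and let $\nu>0$ be such that $T$ is bounded on $\Gamma_\nu=\{V\le\nu\}$. Take $\mathcal N=\{V<\nu\}$ and $E=\sup_{\Gamma_\nu}T$. We obtain a regular constraint set and an open set of recoverable states in $\Gamma_\nu$ from which every safe trajectory leaves $\Gamma_\nu$. No choice of barrier, weight or controller puts these states in a safe invariant subset of $\Gamma_\nu$, which is the kind of region constructed in [1]. A certificate covering all recoverable states must therefore use a Lyapunov function adapted to the constraint.

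### D. The Effect of a Torque Reserve

The corridors above require nearly all the available torque. For decoupled masses, the benefit of a reserve can be computed exactly.

**Theorem 4.** Consider $\ddot q=u$, $\|u\|_\infty\le1$, with $n\ge3$. For $0<\varepsilon<1$, put
$$\theta=1-\frac2n,\qquad\kappa_n(\varepsilon)=\max_{\varepsilon\le z\le1}\frac{z^\theta(1-z)}{\varepsilon^\theta(1-\varepsilon)}.$$
If a state has a safe trajectory with $\|u\|_\infty\le1-\varepsilon$, then it has one with $\|u\|_\infty\le1$ and
$$\|v(t)\|_{n/2}^2\le\kappa_n(\varepsilon)\,\|v(0)\|_{n/2}^2\qquad\text{for all }t\ge0,$$
where $\|\cdot\|_{n/2}$ is the $\ell^{n/2}$ norm. No smaller constant works for all closed $\mathcal Q$. In particular, for fixed $n$, the worst-case gain in kinetic energy has order $\varepsilon^{-\theta}$ as $\varepsilon\to0$.

*Proof.* 1) *Upper bound.* A state at rest can be held, so let the given trajectory have $v(0)\neq0$. Retime it with maximal braking:
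$$y'=-2\sigma,\qquad\sigma=\sigma_{yu}(v),\qquad y(0)=1,$$
for as long as $y>0$ and $v\ne0$. By (2) and (5), the new input is admissible. If this motion lasts only a finite time, it ends at rest and we hold it there.

Put $F=\|v\|_{n/2}$, $\mu=(1-\varepsilon)y$ and $z=1-\mu$. At a given time, reflect the axes so that $v\ge0$. Then $\ell=\nabla\log F$ has entries $\ell_j=v_j^{n/2-1}/F^{n/2}$. Young's inequality gives $v_iv_j^{n/2-1}\le\frac2nv_i^{n/2}+\theta v_j^{n/2}$. Summing over $j\ne i$ yields
$$v_i\Big(\sum_{j\ne i}\ell_j-\ell_i\Big)\le\theta.\tag{8}$$

By maximality of $\sigma$, some index $i$ has $v_i>0$ and $yu_i-\sigma v_i=-1$. Thus $yu_i=-\mu+(\sigma v_i-z)$, and $\sigma v_i\ge z$. Using (8), $|yu_j|\le\mu$ and $v_i\ell_i\le1$, we get
$$v_i\,y\,\ell^Tu\le\theta\mu+\sigma v_i-z,\qquad\text{so}\qquad y\,\ell^Tu-\sigma\le\frac\sigma z(\theta\mu-z)_+.$$
Since $z'=2\sigma\mu/y$,
$$\big(\log(yF^2)\big)'=\frac2y\big(y\,\ell^Tu-\sigma\big)\le z'\Big(\frac\theta z-\frac1{1-z}\Big)_+.$$
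The variable $z$ increases from $\varepsilon$, and $z^\theta(1-z)$ first increases and then decreases on $[0,1]$. Integration gives $yF^2\le\kappa_n(\varepsilon)F(0)^2$.

2) *Sharpness.* Start with $v(0)=\mathbf 1$. Apply $u=(1-\varepsilon)(\mathbf 1-2e_i)$, cycling through $i=1,\dots,n$ with dwell time $\delta<1$. All velocities stay positive, and
$$v(s)=g(s)\mathbf 1+O(\delta),\qquad g(s)=1+(1-\varepsilon)\theta s.$$
Let $\mathcal Q$ be the resulting path, which is an embedded curve and a closed set.

Until it stops, any safe trajectory from the same state is a retiming with $y(0)=1$. The input bound for the current index $i$ reads $\frac12y'v_i\ge-z$, where again $z=1-(1-\varepsilon)y$. Hence $z'\le2(1-\varepsilon)z/v_i$, and on bounded intervals
$$z(s)\le\varepsilon\,g(s)^{2/\theta}+o(1)\qquad(\delta\to0).$$
Choose $s$ so that $\varepsilon g(s)^{2/\theta}$ equals the maximizer $z_*<1$ in the definition of $\kappa_n$. For small $\delta$, every safe trajectory reaches this point, and there
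$$\frac{yF^2}{F(0)^2}\ge\frac{1-z_*}{1-\varepsilon}\Big(\frac{z_*}\varepsilon\Big)^\theta-o(1)=\kappa_n(\varepsilon)-o(1).$$
The last assertion follows from equivalence of norms. ∎

## IV. Examples

First consider unit masses with $|u_i|\le1$. For $n=2$, Theorem 2 shows that $\|v\|_1$ never has to increase, and that the sharp factor for the kinetic energy is $2$. A nonzero constant gravity load within the limits makes $A$ asymmetric, and the system becomes pumpable.

For $n=3$ the system is pumpable without gravity. Theorem 4 gives
$$\kappa_3(\varepsilon)=\frac{3}{4(1-\varepsilon)(4\varepsilon)^{1/3}}\qquad(\varepsilon\le1/4).$$
This equals $1$ at $\varepsilon=0.25$, and is about $1.13$, $2.22$ and $4.73$ at $\varepsilon=0.1$, $0.01$ and $0.001$.

Now consider the planar two-link manipulator simulated in [1]. Its inertia has the form [21]
$$M=\begin{bmatrix}\alpha+2\beta\cos q_2&\delta+\beta\cos q_2\\ \delta+\beta\cos q_2&\delta\end{bmatrix},\qquad\beta\ne0.$$
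A symmetric planar box is round, but the varying inertia destroys the bound of Theorem 2.

**Proposition 1.** This manipulator, with a periodic gravity potential and any limits $|u_i|\le\bar u_i$ satisfying Assumption 1, is pumpable.

*Proof.* Otherwise, Lemmas 1 and 4 provide a set $\mathcal R$, which we lift to $q\in\mathbb R^2$. By Lemma 3, each nonempty fiber of $\mathcal R$ is $\{0<N\le\rho(q)\}$, where $N(p)=\bar u_2|p_1|+\bar u_1|p_2|$.

Fix $q_0$ in the projection of $\operatorname{Int}\mathcal R$. For $K>0$, the function $N(p)-K\|q-q_0\|^2$ attains a positive maximum on $\mathcal R$ over some configuration $q_*$. Moreover $q_*\to q_0$ as $K\to\infty$.

Every point of the rhombus $N=\rho(q_*)$ is a maximizer. By invariance under $\pm X$, the derivative along $X$ vanishes on its open edges. With $D=\partial M^{-1}/\partial q_2$, this reads
$$\nabla N^T\big(\tfrac12(p^TDp)\,e_2+\tau_g\big)=-2K(q_*-q_0)^TM^{-1}p.$$
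On each edge $\nabla N$ is constant with nonzero entries, so $p^TDp$ is affine along that edge. Hence $d^TDd=0$ for both edge directions $d=(\bar u_1,\pm\bar u_2)$, which gives $D_{12}(q_*)=0$.

Letting $K\to\infty$ shows that $D_{12}$ vanishes on an open set. By analyticity,
$$(M^{-1})_{12}=-\frac{\delta+\beta\cos q_2}{\alpha\delta-\delta^2-\beta^2\cos^2q_2}$$
is constant. Its values at $q_2=0$ and $q_2=\pi$ differ, a contradiction. ∎

## V. Conclusion

Under torque limits, whether safety can be maintained without injecting energy depends on the shape of the torque set. Under Assumption 1, only inverse-inertia balls about the nominal static torque allow it from every viable state of every constraint set. With symmetric box limits, static corridors can force arbitrarily large energies on every revolute-joint robot with at least three joints, and on the two-link arm. These corridors are thin and depend on the energy level, and friction and velocity limits were not modeled. It remains open how the forced energy depends on a prescribed clearance, and what it is for convex constraint sets.
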